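# Tree Pruning With Concave Penalties of Several Complexity Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scott showed that a penalty that is concave in tree size can select only CART trees, so that a binary tree $T$ with $|T|$ leaves has at most $|T|$ candidate prunings. We study penalties that are concave functions of $p$ additive measures of complexity, such as size, average depth, and entropy. For $p=2$ we show that one family of at most $1+2|T|^2\bar d$ trees, where $\bar d$ is the average leaf depth, contains the optimal prunings for all such penalties and can be computed in polynomial time. For balanced trees this bound is $O(|T|^2\log|T|)$, and a single penalty can attain it, logarithm included. For $p\ge4$ we construct families of order at least $|T|^{p+\delta\lfloor p/4\rfloor}$, where $\delta>0$ is an absolute constant. Thus the exponent in the size of the family can exceed the number of measures.**

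***Index Terms*—Concave penalties, Davenport–Schinzel sequences, decision trees, parametric optimization, tree pruning.**

## I. Introduction

Pruning selects a subtree of a large initial tree by weighing its fit against its complexity. There are several reasonable ways to measure complexity, and a penalty may involve more than one. This paper asks how many pruned subtrees such penalties can select.

We use the setting of [1] and [2]. Let $T$ be a rooted tree in which each internal node $t$ has two children, $l(t)$ and $r(t)$. Write $T_t$ for the subtree consisting of $t$ and its descendants. A *pruning* $S\preccurlyeq T$ is obtained by deleting all proper descendants of some of the nodes. Its leaf set is $L(S)$, and $|S|=|L(S)|$. The average depth of the leaves of $T$ is denoted $\bar d(T)$. Thus

$$|T|\,\bar d(T)=\sum_{t\text{ internal}}|T_t|. \tag{1}$$

A functional $\rho$ is *additive* if $\rho(S)=\sum_{t\in L(S)}\rho(t)$. We are given an additive *cost* $\rho$ and a vector $\phi=(\phi_1,\dots,\phi_p)$ of additive *measures*. A *concave penalty* is a concave function $\Phi$ on a convex set containing all the points $\phi(S)$. For $\beta\ge0$, consider

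$$\min_{S\preccurlyeq T}\ \rho(S)+\beta\,\Phi(\phi(S)). \tag{2}$$

A *solution* is a minimizer of least size. The set of solutions over all $\beta\ge0$ is the *family of prunings* of $\Phi$.

Call an instance *standard* if $\rho$, the $\phi_j$, and $\Phi\circ\phi$ are positive, $\rho$ decreases and each $\phi_j$ increases as the pruning grows, and $\Phi$ is increasing in each argument. Our upper bound does not need these conditions. Our examples all satisfy them.

### A. Motivation

For the penalty $|S|$, the family of prunings is the nested sequence of CART trees [1]. Risk bounds for classification suggest penalties such as $\sqrt{|S|}$ instead [3]. The main theorem of Scott [2] implies that the family of any increasing concave function of $|S|$ is contained in the CART family. One list of at most $|T|$ trees therefore serves all these penalties.

Size is not the only useful additive measure. Average length and entropy are used in source coding [4], and spatially adaptive sums over leaves are used in classification [5]. A penalty that combines two measures, for example through a weighted sum or a geometric mean, is outside the scope of [2].

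The closest results that we know come from parametric optimization. Carlson and Eppstein [6] allow an arbitrary second additive functional. They obtain $O(|T|)$ candidates and an $O(|T|\log|T|)$ algorithm, which settles $p=1$. Eppstein [7] extends the linear bound to all polygons built by Minkowski sums and convex hulls of unions; see also [8]. He leaves open the existence of polynomial bounds for more than one parameter.

There is a natural guess for general $p$. If the splits could be made independently, the optimal trees would correspond to cells of a hyperplane arrangement in $\mathbb R^p$, and there would be $O(|T|^p)$ of them. The same exponent holds for Minkowski sums of polytopes in $\mathbb R^{p+1}$ [9]. We show that nesting of the splits changes the answer.

### B. Overview

For two measures we prove the bound $1+2|T|^2\bar d(T)$, which answers the question of [7] for trees with two parameters. We show that it has the exact order for balanced trees. For four or more measures we show that the guess above fails by a power of $|T|$.

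Section II reduces concave penalties to linear ones and proves a converse. Section III reviews linear penalties and gives a way to turn examples into standard instances. Section IV states and proves the three main theorems. Section V lists what remains open.

## II. General Concave Penalties

For $\alpha\in\mathbb R^p$, let $T(\alpha)$ be the smallest minimizer of

$$\rho(S)+\alpha\cdot\phi(S). \tag{3}$$

It is unique, as recalled in Section III. We call $\mathcal R=\{T(\alpha):\alpha\in\mathbb R^p\}$ the *linear family*. The following supporting hyperplane argument is standard in multicriterion optimization; compare [6].

*Proposition 1:* The family of prunings of every concave penalty is contained in $\mathcal R$.

*Proof:* Let $R$ solve (2). The least concave majorant of the finitely many values $\Phi(\phi(S))$ is polyhedral and agrees with $\Phi$ at the points $\phi(S)$. Hence there is a vector $\gamma$ such that, for all $S$,

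$$\Phi(\phi(S))\le\Phi(\phi(R))+\gamma\cdot(\phi(S)-\phi(R)).$$

For $\alpha=\beta\gamma$, it follows that $R$ minimizes (3) and that every minimizer of (3) minimizes (2). Since $R$ has least size, $R=T(\alpha)$. ∎

For $p=1$ and $\phi(S)=|S|$, this is Scott's inclusion for subadditive penalties. The next result transfers lower bounds in the other direction.

*Proposition 2:* Let $\mathcal S$ be a nonempty set of prunings with distinct costs. Suppose each $R\in\mathcal S$ is the unique minimizer of (3) for some $\alpha_R$ with positive entries. Then $\mathcal S$ is contained in the family of prunings of a single increasing concave penalty.

*Proof:* For small $\epsilon>0$ and any constant $c$, put

$$\Phi(x)=c+\min_{R\in\mathcal S}\{\alpha_R\cdot(x-\phi(R))-\rho(R)+\epsilon\rho(R)^2\}.$$

If $S\ne R$, then $\alpha_R\cdot(\phi(S)-\phi(R))-\rho(R)>-\rho(S)$. So for small $\epsilon$ we have $\Phi(\phi(S))\ge c-\rho(S)+\epsilon\rho(S)^2$, with equality exactly when $S\in\mathcal S$. Given $R\in\mathcal S$, set $1/\beta=1-2\epsilon\rho(R)>0$. Then

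$$\rho(S)/\beta+\Phi(\phi(S))\ge c-\epsilon\rho(R)^2+\epsilon(\rho(S)-\rho(R))^2,$$

with the same equality cases. Thus $R$ is the unique minimizer of (2). ∎

## III. Linear Penalties

A *weighting* $W$ assigns an affine function $w_t$ on $\mathbb R^p$, called a *gain*, to each internal node. Let $W(S)$ be the sum of the gains of the internal nodes of $S$. If $w_t(\alpha)$ is the decrease in (3) caused by splitting $t$, then minimizing (3) is the same as maximizing $W(S)$ at $\alpha$. We use the notation $T(\alpha)$ and $\mathcal R$ for arbitrary weightings.

The bottom-up algorithm of [1] computes the optimal gain $F_t$ of $T_t$ in linear time. It sets $F_t=0$ at leaves and otherwise

$$G_t=w_t+F_{l(t)}+F_{r(t)},\qquad F_t=\max(0,G_t).$$

The smallest maximizer $T_t(\alpha)$ is $\{t\}$ if $G_t(\alpha)\le0$. Otherwise it is obtained by joining $T_{l(t)}(\alpha)$ and $T_{r(t)}(\alpha)$ at $t$. We write $F[W]$ and $G[W]$ for the two functions at the root.

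We use two convexity properties.

1) The set $\{\alpha:G_t(\alpha)\le0\}$ is closed and convex, since $G_t$ is a convex function.
2) Each set $\{\alpha:T_t(\alpha)=S\}$ is convex. It is defined by the inequalities $W(S)\ge W(S')$, which are strict when $|S'|<|S|$.

*Lemma 1:* Let $p\ge2$. Suppose all gains of a weighting are nondecreasing in one common direction, and its linear family has $N$ members. Then $T$ carries a standard instance with $p$ measures whose family of prunings has at least $N$ members.

*Proof:* Let the common direction be that of the last coordinate $y$. For each member of the linear family, choose a point where it is the smallest maximizer. After subtracting a small constant from every gain, it is the unique maximizer there. Adding a still smaller positive multiple of $y$ to every gain preserves this.

Take a simplex $\Sigma\subset\mathbb R^{p-1}$ with $0$ in its interior, such that $\Sigma/3$ contains the projections of the chosen points. Let $q_1,\dots,q_p$ be the vertices of $\Sigma\times\{-Y\}$, and let $q_0=(0,Y)$. For large $Y$, the chosen points are interior to the simplex with vertices $q_0,\dots,q_p$, and $w_t(q_0)>0>w_t(q_j)$ for all $t$ and all $j\ge1$. Put

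$$\rho(S)=\rho_0-W(S)(q_0),\qquad \phi_j(S)=1-W(S)(q_j).$$

These functionals have the required monotonicity. They are additive: working downward, divide the required total equally between the two children. All node values are positive if $\rho_0$ is large.

At a chosen point $\sum_j\lambda_jq_j$, maximizing $W(S)$ is equivalent to minimizing (3) with $\alpha_j=\lambda_j/\lambda_0>0$. Perturb $\rho$ slightly to make the costs distinct, and apply Proposition 2 with $c$ large. ∎

## IV. The Size of the Family

### A. Main Results

*Theorem 1:* Let $p=2$. The family of prunings of every concave penalty is contained in $\mathcal R$, and

$$|\mathcal R|\le1+2|T|^2\,\bar d(T).$$

The bound holds for every weighting on $\mathbb R^2$.

Thus $|\mathcal R|=O(|T|^3)$ always, and $|\mathcal R|=O(|T|^2\log|T|)$ for balanced trees, meaning those of depth $O(\log|T|)$. The second bound cannot be improved.

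*Theorem 2:* The complete binary tree $T$ of depth $D\ge5$ carries a standard instance with $p=2$ whose family of prunings has at least $\frac{3}{512}(D-4)|T|^2$ members.

*Theorem 3:* There is an absolute constant $\delta>0$ with the following property. For each $p\ge4$ there are $c_p>0$ and standard instances with $p$ measures, on arbitrarily large trees, whose families of prunings have at least $c_p|T|^{p+\delta\lfloor p/4\rfloor}$ members.

Combining Theorem 1 with the envelope method of [10] gives an algorithm.

*Corollary 1:* For $p=2$, a list of $O(|T|^2\bar d(T))$ trees containing $\mathcal R$ can be found in polynomial time, using $O(|T|^2\bar d(T))$ runs of the bottom-up algorithm. Problem (2) is then solved, for any concave $\Phi$ and any $\beta$, by scanning the list.

*Proof:* Rescale (3) to $\alpha_0\rho+\alpha_1\phi_1+\alpha_2\phi_2$, with $\alpha_0\ge0$ and $\alpha_0+|\alpha_1|+|\alpha_2|=1$. This parameter set consists of four triangles, and Theorem 1 applies to each.

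On a triangle, maintain the upper envelope of the gains of the trees found so far. Run the bottom-up algorithm at an unconfirmed vertex of the envelope. The run either finds a new tree that raises the envelope or confirms that the envelope is optimal there. A confirmed vertex remains a vertex, because it remains an extreme point of the shrinking epigraph. When all vertices are confirmed, convexity shows that the envelope equals $F[W]$.

By planarity, the number of faces is linear in the number of trees. The set of maximizers is constant on the relative interior of each face, so one further run per face completes the list. ∎

### B. Proof of Theorem 1

Fix a finite nonempty sequence of distinct points listed in order along a line or around the boundary of a planar convex set. For a weighted tree $T$, let $1+U(T)$ be the number of different trees $T(\alpha)$ at these points. Let $b(T)$ be the number of changes of $T(\alpha)$ between consecutive points.

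Two chords with interleaved endpoints meet. By convexity property 2), the sequence of trees therefore has no subsequence $S,S',S,S'$ with $S\ne S'$. A sequence on $u$ symbols with no such subsequence has at most $2u-1$ runs; this is the Davenport–Schinzel bound of order two [11]. Hence

$$b(T)\le2U(T). \tag{4}$$

Using (4) at every node would cost a factor exponential in the depth. The next lemma avoids this loss.

*Lemma 2:* For every tree and weighting, $U(T)\le(|T|-1)^2$.

*Proof:* We use induction on $|T|$, the case $|T|=1$ being trivial. Let $t_1,\dots,t_{h+1}$ be a heavy path [12]: it starts at the root, always moves to a child with the larger subtree, and ends at a leaf. Let $L_i$ be the subtree at the other child of $t_i$. Put

$$k_i=|T_{t_i}|-1,\qquad m_i=|L_i|,\qquad U_i=U(T_{t_i}),\qquad q_i=2(m_i-1)^2+1.$$

Then $k_i=k_{i+1}+m_i$ and $m_i\le k_{i+1}+1$.

Fix $i\le s\le h$. If $t_s$ is not internal in $T_{t_i}(\alpha)$, then $T_{t_i}(\alpha)$ is also the smallest maximizer for the tree obtained from $T_{t_i}$ by making $t_s$ a leaf. By induction, there are at most $1+(k_i-k_s)^2$ such trees. If $t_s$ is internal, then $T_{t_i}(\alpha)$ is determined by $L_i(\alpha),\dots,L_s(\alpha)$ and $T_{t_{s+1}}(\alpha)$. There are at most $1+\sum_{j=i}^s b(L_j)+b(T_{t_{s+1}})$ such trees. By (4) and induction,

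$$U_i\le(k_i-k_s)^2+\sum_{j=i}^sq_j+2U_{s+1}.$$

To find a good choice of $s$, define for $z\ge0$

$$f_i(z)=\min_{i\le s\le h}\Big\{(k_i-k_s+z)^2-z^2+\sum_{j=i}^sq_j+2U_{s+1}\Big\}.$$

Then $U_i\le f_i(0)$. We show by downward induction on $i$ that there is $\xi_i\ge0$ such that

$$f_i(z)\le k_i^2+\min\{2\xi_iz,\ k_i(z-\xi_i)\}\quad\text{for all }z\ge0. \tag{5}$$

This gives $U_i\le k_i^2-k_i\xi_i$, and the lemma is the case $i=1$.

Write $k=k_i$, $r=k_{i+1}$, and $m=m_i$. Suppose first that $m=r+1$, which includes the case $i=h$. Choosing $s=i$ gives $f_i(z)\le4r^2+1\le k^2$, so we may take $\xi_i=0$.

Now let $m\le r$, and put $\xi=\xi_{i+1}$ and $g=r-m$. Since $q_i\le2m^2$, separating $s=i$ from $s>i$ gives

$$f_i(z)\le\min\{2m^2+2U_{i+1},\ 3m^2+2mz+f_{i+1}(z+m)\}.$$

By (5) at $i+1$, the quantity $f_i(z)-k^2$ is at most each of

$$\Delta:=g^2-2r\xi, \tag{6}$$

$$2(m+\xi)z-2m(g-\xi), \tag{7}$$

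$$(r+2m)z-m(g-m)-r\xi. \tag{8}$$

If $\Delta\le0$, take $\xi_i=0$. Otherwise $e:=g-2\xi>0$, because $g<r$.

We have $\Delta+2m(g-\xi)=ke$. Averaging (6) and (7) with weights $2m(g-\xi)/(ke)$ and $\Delta/(ke)$ gives

$$f_i(z)-k^2\le2\xi_iz,\qquad\text{where }\xi_i:=\frac{(m+\xi)\Delta}{ke}.$$

Averaging (7) and (8) with weights $m/(e+m)$ and $e/(e+m)$ gives

$$f_i(z)-k^2\le kz-mg-\frac{er\xi}{e+m}.$$

Finally, $\Delta=ge-2m\xi$ and $g(e+m)-2m\xi=er$, so

$$k\xi_i=(m+\xi)\Big(g-\frac{2m\xi}{e}\Big)\le mg+\xi\Big(g-\frac{2m\xi}{e+m}\Big)=mg+\frac{er\xi}{e+m}.$$

This proves (5). ∎

To prove the theorem, we maintain a set $\mathcal A$ of nodes whose subtrees partition $L(T)$. Let $N(\mathcal A)$ be the number of different tuples $(T_s(\alpha))_{s\in\mathcal A}$ over $\alpha\in\mathbb R^2$. Start with $\mathcal A=L(T)$, for which $N(\mathcal A)=1$. Process the internal nodes $t$ in nondecreasing order of $|T_t|$, each time replacing the children of $t$ by $t$. At the end, $N(\mathcal A)=|\mathcal R|$.

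Consider the step at $t$, and let $\mathcal A'$ be the set of nodes left unchanged. Each $s\in\mathcal A'$ has $|T_s|\le|T_t|$. The tuples $(T_s(\alpha))_{s\in\mathcal A'}$ partition the plane into convex cells. Put $K=\{G_t\le0\}$.

On a cell contained in $K$ or disjoint from $K$, the tree $T_t(\alpha)$ takes no more values than the pair $(T_{l(t)}(\alpha),T_{r(t)}(\alpha))$. On any other cell it takes at most one more value. Each cell of the latter kind meets $\partial K$. Choose one point of $\partial K$ in each, and order these points around their convex hull. Consecutive points have different tuples. By (4) and Lemma 2, the increase in $N(\mathcal A)$ is at most

$$1+\sum_{s\in\mathcal A'}2(|T_s|-1)^2\le1+2|T_t|(|T|-|T_t|)\le2|T||T_t|.$$

Sum over $t$ and use (1). The inclusion is Proposition 1. □

### C. Proof of Theorem 2

We first build weightings for which the convex polygon $\{G[W]\le0\}$ has order $|T|^2$ sides. Write $\circ$ for the pruning consisting of the root alone, and call the other prunings *nontrivial*. Weightings of a fixed tree form a vector space. Let $\mathbf 1$ be the weighting with gain $1$ at the root and $0$ elsewhere.

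*Definition 1:* Let $V,E$ be weightings of a tree on $\mathbb R^2$. An *$\eta$-chain* of length $e$ for $(V,E)$ consists of points $z_0,\dots,z_e$ and distinct nontrivial prunings $S_1,\dots,S_e$ such that, with $v_i=V(S_i)$ and $\xi_i=E(S_i)$:

1) each $v_i$ is nonconstant and vanishes at $z_{i-1}$ and $z_i$;
2) at $z_i$, we have $V(S)<0$ for every nontrivial $S$ other than $S_i$ and $S_{i+1}$ (where these are defined);
3) $|\xi_i(z_{i-1})-1|\le\eta$ and $|\xi_i(z_i)+1|\le\eta$.

Let $[c;A,B]$ denote the weighting with constant gain $c$ at a new root and weightings $A,B$ on two copies of the old tree. For $K>0$ define

$$A=KV+\tfrac32E,\qquad B=KV-\tfrac32E,$$

$$V'=[-1;A,B],\qquad E'=[0;\,-B-\mathbf 1,\ A+\mathbf 1]. \tag{9}$$

*Lemma 3:* If $(V,E)$ has an $\eta$-chain of length $e$, with $0<\eta\le1/7$, then for all large $K$ the pair $(V',E')$ has a $7\eta$-chain of length $4e-1$.

*Proof:* Put $a_i=A(S_i)$ and $b_i=B(S_i)$, so that $a_i-b_i=3\xi_i$. On the segment $[z_{i-1},z_i]$ the function $v_i$ vanishes, while $\xi_i$ and $v_{i+1}$ are nonconstant. So each of the pairs $(v_i,\xi_i)$ and $(v_i,v_{i+1})$ has independent gradients. For large $K$ we may therefore define points by

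$$X_i:\ a_i=1,\ b_i=0;\qquad Y_i:\ a_i=0,\ b_i=1\qquad(1\le i\le e),$$

$$Y_i':\ a_{i+1}=0,\ b_i=1;\qquad X_i':\ a_{i+1}=1,\ b_i=0\qquad(1\le i<e).$$

Define $X_0'$ by $a_1=1$ and $\xi_1=\xi_1(z_0)$. Define $Y_e'$ by $b_e=1$ and $\xi_e=\xi_e(z_e)$. As $K\to\infty$, the points $X_i,Y_i$ tend to the interior points of $[z_{i-1},z_i]$ where $\xi_i=\pm1/3$, and $X_i',Y_i'$ tend to $z_i$.

The new chain has points $X_0',X_1,Y_1,Y_1',X_1',X_2,\dots,Y_e'$. The table lists its prunings as pairs of left and right subtrees. Each function is evaluated at the endpoint in question.

| Pruning | From | To | $E'$ at start | $E'$ at end |
|---|---|---|---|---|
| $(S_i,\circ)$ | $X'_{i-1}$ | $X_i$ | $3\xi_i-2$ | $-1$ |
| $(S_i,S_i)$ | $X_i$ | $Y_i$ | $1$ | $-1$ |
| $(\circ,S_i)$ | $Y_i$ | $Y_i'$ | $1$ | $3\xi_i+2$ |
| $(S_{i+1},S_i)$, $i<e$ | $Y_i'$ | $X_i'$ | $1+3(\xi_i+\xi_{i+1})$ | $-1+3(\xi_i+\xi_{i+1})$ |

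The errors in condition 3) are at most $6\eta+o(1)$. Condition 1) follows from the defining equations and the independence of their gradients.

For condition 2), note that at $X_i$ and $Y_i$ the values $A(S)$ and $B(S)$ tend to $-\infty$ for all nontrivial $S\ne S_i$. At $X_i'$ and $Y_i'$ the same holds for nontrivial $S\ne S_i,S_{i+1}$. The remaining values are negative:

$$a_i=1+3\xi_i,\quad b_{i+1}=-3\xi_{i+1}\quad\text{at }Y_i';\qquad a_i=3\xi_i,\quad b_{i+1}=1-3\xi_{i+1}\quad\text{at }X_i'.$$

So at each new point, only the adjacent prunings in the table have left and right gains summing to $1$, and all other sums are smaller. ∎

Call $z$ a *crossing* of a weighting if there are exactly four maximizers at $z$, obtained from $T(z)$ by attaching neither, one, or both of two subtrees at two different leaves, and the gains of these two subtrees have independent gradients.

*Lemma 4:* The complete tree of depth $D\ge5$ has a weighting on the $(x,y)$-plane, with gains nondecreasing in $y$, that has at least $\frac3{512}(D-4)4^D$ crossings $z$ with distinct trees $T(z)$.

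*Proof:* On the tree of depth one take $V_1=y$ and $E_1=x$. The points $(1,0),(-1,0)$ give a $7^{-D}$-chain of length one. Obtain $(V_{d+1},E_{d+1})$ from $(V_d,E_d)$ by (9), choosing constants $K_d\ge10$ successively and sufficiently large. By Lemma 3, the pair at level $d$ has a $\frac17$-chain of length $e_d=(2\cdot4^{d-1}+1)/3$. The required weighting is $V_D$.

*Weightings of subtrees.* The restrictions of $V_{d+1}+sE_{d+1}+c\mathbf 1$ to the two subtrees of the root are

$$K_d(1-s)V_d+\tfrac32(1+s)E_d-s\mathbf 1,\qquad K_d(1+s)V_d-\tfrac32(1-s)E_d+s\mathbf 1.$$

Descend from the root of $V_D$, where $s=0$. By induction, each subtree of height $d<D$ carries a positive multiple of

$$V_d+sE_d+c\mathbf 1,\qquad |s|,|c|\le5/K_d. \tag{10}$$

The two maps taking a parent's value of $s$ to those of its children are injective and have values of opposite signs. Hence subtrees of equal height have distinct values of $s$. The case $d=1$ of (10) shows that the lowest gains increase with $y$. All other gains are constant.

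*Neighborhoods of corners.* Fix $d\le D-2$ and $1\le i<e_d$, and use the notation of Lemma 3 for the step from $d$ to $d+1$. Put $J=-B-\mathbf 1$. Let $Z$ be the point where $a_i=a_{i+1}=0$. It tends to $z_i$ as $K_d\to\infty$. So for large $K_d$ we have $b_i>1$ and $b_{i+1}<-1$ at $Z$, while $A(S),B(S)<0$ for all other nontrivial $S$. On a small closed disk $\Omega$ about $Z$ the following therefore hold:

- $G[V_{d+1}]>0$, and $S_i$ is the unique maximizer for $B$;
- $A(S)<0$ for nontrivial $S\ne S_i,S_{i+1}$;
- $J(S_i)<0<J(S_{i+1})$;
- the map $(\sigma_1,\sigma_2)=(-a_i/J(S_i),\,-a_{i+1}/J(S_{i+1}))$, which sends $Z$ to $0$, has nonsingular Jacobian.

If $G[V_j]>0$ on $\Omega$ and $K_j$ is large, then $G[W]>0$ on $\Omega$ for $W=V_{j+1}$ and for every $W$ of the form (10) at height $j$. We may thus ensure that, on $\Omega$, every maximizer for $V_D$ splits all nodes of height greater than $d$.

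A node of height $d+1$ with parameter $s$ gives its children positive multiples of $A+sJ$ and $B+s(A+\mathbf 1)$. Take $K_{d+1}$ large enough that, on $\Omega$, every right child has the unique maximizer $S_i$, and every left child has maximizers among $\circ,S_i,S_{i+1}$. Also require that the image of $\Omega$ under $(\sigma_1,\sigma_2)$ contain $[-5/K_{d+1},5/K_{d+1}]^2$. Each $K_j$ is subject to finitely many conditions, all determined by the earlier constants.

*Counting.* There are $M=2^{D-d-1}$ nodes of height $d+1$. Choose two of their parameters $s_1<s_2$, neither being the smallest, and a point $z\in\Omega$ with $(\sigma_1,\sigma_2)=(s_1,s_2)$. We have

$$(A+sJ)(S_i)=J(S_i)(s-\sigma_1),\qquad(A+sJ)(S_{i+1})=J(S_{i+1})(s-\sigma_2).$$

So the left child of the node with parameter $s$ has smallest maximizer $S_i$ for $s<s_1$, $\circ$ for $s_1\le s\le s_2$, and $S_{i+1}$ for $s>s_2$. Ties occur only for $s=s_1$ and $s=s_2$, and the two tied gains have independent gradients. Thus $z$ is a crossing.

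The tree $T(z)$ determines $d$, which is the greatest height in $T$ of one of its leaves. It then determines $s_1$, $s_2$, and $i$. For $2\le d\le D-3$, the number of choices is

$$(e_d-1)\binom{M-1}{2}\ge\frac{4^{d-1}}2\cdot\frac{3M^2}{16}=\frac3{512}4^D.$$

Summing over $d$ proves the lemma. ∎

Theorem 2 follows from Lemmas 4 and 1. □

### D. Proof of Theorem 3

We reproduce the example of Lemma 4 near many points at once and then iterate. Each round loses a constant factor, which the logarithm outweighs. Recursive magnification of this general kind is familiar from lower bounds for parametric shortest paths [13].

A *formula* is built from $0$ by the operations $f+g$ and $\max(0,w+f)$, where the gain $w$ is affine. Its *size* is the number of max operations. Formulas are nonnegative and convex, and a positive multiple of a formula is a formula of the same size. Distributing sums over maxima writes a formula as a maximum of affine terms. It is *regular* at a point if exactly one term attains the maximum there. It is *admissible* if all its gains are nondecreasing in the direction $(1,\dots,1)$.

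The function $F[W]$ is a formula of size $|T|-1$. Conversely, since $f+g=\max(0,0+f+g)$, a formula of size $n\ge1$ equals $F[W]$ for a tree with at most $2n$ leaves. The linear family of this tree has at least as many members as the formula has affine pieces. By Lemma 1, it is enough to construct admissible formulas with many pieces.

*Lemma 5:* Let $N=2^D$ with $D\ge5$. There are formulas $H_0,H_1,H_2$ on $\mathbb R^2$, each of size at most $3N$, and at least $\frac3{1024}(D-4)N^2$ points at which the three formulas are regular and have a common value less than $1/2$, and at which $H_1-H_0$ and $H_2-H_0$ have independent gradients.

*Proof:* Let $V$ be the weighting of Lemma 4. For small $\epsilon>0$, obtain $W_0,W_1,W_2$ by adding to each gain $w_t$ the constants $-\epsilon$, $\epsilon$, and $\pm\epsilon N^{-\mathrm{depth}(t)}$, respectively. The last signs are independent and uniformly random.

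At a crossing, each $W_k$ has a unique maximizer $R_k$. The tree $R_0$ includes neither tied subtree, and $R_1$ includes both. The tree $R_2$ includes a tied subtree exactly when the sign at its root is positive. For some choice of signs, $R_2$ includes exactly one of them at half or more of the crossings. At these crossings, $V(R_1)-V(R_0)$ and $V(R_2)-V(R_0)$ vanish and have independent gradients.

Let $H_0=F[W_0]+F[W_1]+F[W_2]$. For $k=1,2$, obtain $H_k$ from $H_0$ by replacing $W_k$ with $W_k+\epsilon'V$ and $W_0$ with $W_0-\epsilon'V$. For small $\epsilon'>0$ the maximizers are unchanged near the selected crossings, so there $H_k-H_0=\epsilon'(V(R_k)-V(R_0))$. Finally, multiply all three formulas by a small positive constant. ∎

A *context* is an expression

$$C[g]=\max(0,w_1+f_1+\max(0,w_2+f_2+\cdots+\max(0,w_m+f_m+g)\cdots)),$$

where $m\ge1$ and the $f_j$ are formulas. Size and admissibility are defined as for formulas. We have $C[g]=\max(P,Q+g)$, where $P$ is the formula obtained by deleting the innermost displayed max, and $Q=\sum_j(w_j+f_j)$. A composition of contexts is a context.

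*Definition 2:* A *frame of size $n$* consists of an admissible context $C$ and admissible formulas $\Gamma_0,\dots,\Gamma_3$ on $\mathbb R^4$, each of size at most $n$. A *site* is a point near which $P,Q,\Gamma_0,\dots,\Gamma_3$ are affine, and at which the four functions $u_k=Q+\Gamma_k-P$ vanish and have independent gradients.

*Lemma 6:* There is an integer $N$ such that every frame of size $n$ with $\nu$ sites yields a frame of size $50Nn$ with at least $2(50N)^4\nu$ sites.

*Proof:* Choose $N=2^D$ with $\frac3{1024}(D-4)\ge2\cdot50^4$.

*Local coordinates.* For small $\epsilon>0$ define

$$v=\tfrac14\sum_{k=0}^3u_k+\epsilon P,\qquad x_k=\Gamma_k-\Gamma_0\quad(k=1,2,3).$$

When $\epsilon=0$, the map $(v,x)$ is affine and invertible near each site and sends the site to $0$. So we may fix $\epsilon>0$ for which there are $\nu$ disjoint open sets on which $P$ is affine and which $(v,x)$ maps affinely and bijectively onto one ball $\mathcal B$ about $0$.

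*Lifting.* Given $\gamma\in\mathbb R^3$, $c\in\mathbb R$, and $\lambda\ge0$, choose $\mu>0$ so large that

$$\Gamma=\frac\mu4\sum_k\Gamma_k+\gamma\cdot x+(\epsilon\mu-\lambda)P$$

is a nonnegative combination of $\Gamma_0,\dots,\Gamma_3,P$. Then $g\mapsto\max(\mu P,\mu Q+c+\Gamma+g)$ is an admissible context of size at most $6n$. It acts by

$$\lambda P+f\ \longmapsto\ \mu P+\max(0,\ \mu v+\gamma\cdot x+c+f). \tag{11}$$

Let $f$ be any formula of size $m$ in the variables $x$, admissible or not. Applying (11) from the inside out gives an admissible formula of size at most $6nm$ equal to $\lambda P+\hat f(v,x)$ for some $\lambda\ge0$. Here $\hat f$ is obtained by adding a multiple of $v$ to each gain of $f$. In particular, $\hat f(0,x)=f(x)$, and $\hat f$ is affine near $(0,x)$ if $f$ is regular at $x$. Contexts lift in the same way.

When $\gamma=0$ and $\lambda=0$, every $\mu>0$ is allowed. Hence $\mu P+\mu\max(0,v-c)$ is an admissible formula of size at most $6n$ for all $\mu>0$ and all $c$.

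*The new frame.* Consider the piecewise linear function of $t$ that vanishes for $t\le0$, equals $(-1)^j$ at $j=1,\dots,N+1$, and has kinks only at $0,\dots,N$. Write it as $\psi_1-\psi_0$, where each $\psi_k$ is a sum of at most $N+1$ terms $\mu\max(0,t-c)$ with $\mu>0$. Regard the formulas of Lemma 5 as functions of $(x_2,x_3)$. For $\tau>0$ put

$$f_k=\hat\psi_0(v,x_1)+\hat H_k(v,x_2,x_3)+\tau\psi_0(v/\tau)\qquad(k=0,1,2),$$

$$f_3=\hat\psi_0(v,x_1)+\hat H_0(v,x_2,x_3)+\tau\psi_1(v/\tau).$$

After adding multiples of $P$, we obtain admissible formulas $\Gamma_k'=\lambda P+f_k$ with a common $\lambda$ that does not depend on $\tau$. Their sizes are at most $6n(5N+2)+n\le50Nn$.

Let $0=\ell_0,\ell_1,\dots,\ell_m$ be the affine pieces of $\psi_1(x_1)$. The gains $\ell_1-\ell_0,\dots,\ell_m-\ell_{m-1},-\ell_m$ define the context $g\mapsto\max(\psi_1(x_1),g)$, of size at most $N+2$. Its lift $C'$ has size at most $50Nn$ and satisfies

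$$C'[\lambda P+f]=\lambda'P+\max(\tilde\psi_1,\ \kappa v+f),\qquad \tilde\psi_1=\max_j(\ell_j(x_1)+\kappa_jv),$$

for constants $\lambda',\kappa,\kappa_j$ that do not depend on $\tau$. Thus $P'=\lambda'P+\tilde\psi_1$ and $Q'=(\lambda'-\lambda)P+\kappa v$.

*The new sites.* The equations $Q'+\Gamma_k'-P'=0$ are equivalent to the triangular system

$$\psi_0(v/\tau)=\psi_1(v/\tau),\qquad \hat H_0=\hat H_1=\hat H_2,$$

$$\tilde\psi_1-\hat\psi_0=\hat H_0+\kappa v+\tau\psi_0(v/\tau).$$

The first equation has the $N$ simple roots $v=(j+\frac12)\tau$, for $1\le j\le N$. If $\tau$ is small, then for each such $v$ the next two equations have a nonsingular solution $(x_2,x_3)$ near each point of Lemma 5.

As $\tau\to0$, the last equation tends to $\psi_1(x_1)-\psi_0(x_1)=H_0$, whose right side lies in $[0,1/2)$. This equation has a simple root in each interval $(j,j+1)$, for $1\le j\le N$, and these roots persist for small $\tau$. By regularity, $\tilde\psi_1$ and all the $f_k$ are affine near the resulting solutions. Their number is at least

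$$N^2\cdot\tfrac3{1024}(D-4)N^2\ge2(50N)^4.$$

Finally, multiply every constant $c$ used in (11) by one small positive number. This scales the solutions by that number and brings them into $\mathcal B$. Each solution then gives a site in each of the $\nu$ open sets. ∎

To prove the theorem, use coordinates $z_0,\dots,z_3$ and start with $C[g]=\max(0,g-1)$ and $\Gamma_k=\max(0,1+z_k)$. This frame has size one and a site at the origin. After $j$ applications of Lemma 6, we have a frame of size $n=(50N)^j$ with at least $n^{4+\delta}$ sites, where $\delta=1/\log_2(50N)$.

Up to an affine function, $P+Q+\sum_k\Gamma_k$ is an admissible formula of size at most $6n$. Suppose it had the same affine piece at two sites. It would then be affine on the convex hull of their neighborhoods, and so would each of its convex summands. The two sites would solve the same nonsingular linear system, which is impossible. So the formula has at least $n^{4+\delta}$ pieces.

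For general $p$, add $\lfloor p/4\rfloor$ copies of this formula in disjoint sets of variables. For each remaining variable $z$, add $\sum_{i=1}^n\max(0,z-i)$. The result is admissible, has size at most $2pn$, and has at least $n^{p+\delta\lfloor p/4\rfloor}$ pieces. Lemma 1 completes the proof. □

## V. Conclusion

All concave penalties built from a given collection of additive measures select their trees from one family. For one measure this family has linear size [2], [6]. We have shown that for two measures it has $O(|T|^2\bar d(T))$ members and can be computed in polynomial time. Its worst-case size on balanced trees is $\Theta(|T|^2\log|T|)$. With four or more measures, even the family of a single penalty can exceed $|T|^p$ by a power of $|T|$.

Several questions remain. For two measures and trees of unrestricted depth, our bounds leave a gap between $|T|^2\log|T|$ and $|T|^3$. We have proved no upper bound for $p\ge3$, and we do not know whether the exponent exceeds $p$ when $p$ is $2$ or $3$. The constant $\delta$ in Theorem 3 is very small, and the trees used there are deep. It would be interesting to know whether balanced trees admit a bound of $|T|^p$ times a power of $\log|T|$ for every fixed $p$.
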